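# Annealed PCPO as an Interior-Point Method for Safe Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Projection-Based Constrained Policy Optimization (PCPO) can solve continuous control problems from binary safety signals. We consider finite-horizon linear systems with Gaussian noise, concave quadratic rewards, and unknown convex safe sets, which may be random with any distribution. Large actions must be costly, and the initial policy must use at most half of the violation budget $h$. We run the PCPO update with KL projection on linear-Gaussian policies with learned covariance, adding a decaying entropy bonus and a slowly rising threshold. Every iterate satisfies the budget. The number of updates is polynomial in the trajectory dimension $n$ and in the *logarithms* of the problem scale, $1/h$ and $1/\epsilon$. The last policy is within $\epsilon$ of the best affine policy with budget $h/\tilde O(n^3)$. Unless P = NP, no polynomial-time method reduces this factor to a constant. When the dynamics and safe sets are deterministic, the last policy is $\epsilon$-optimal at the full budget. The bound does not depend on the spectrum of the Fisher matrix. With the $L^2$ projection, or without the entropy bonus, exponentially more updates can be needed.

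## 1 Introduction

An agent that learns a control task often finds out about danger only through a binary signal: a step was safe or it was not. PCPO (Yang et al., 2020) was designed for such tasks. It takes a trust region step on the reward and then projects the policy onto a linearized constraint set. Its experiments use Gaussian policies with learned variance and costs that count violations.

The accompanying theory bounds the damage done by one update and describes stationary points. It does not say whether the algorithm finds a good policy, or how long that takes. Its descent conditions involve a smoothness constant and the extreme singular values of the Fisher matrix. These quantities degenerate when learning succeeds, because a Gaussian policy can approach the boundary of a safe set only by driving some of its variances to zero.

We show that this degeneration is what makes the method efficient. The exploration covariance describes an ellipsoid that mostly fits inside the safe region. An entropy bonus inflates the ellipsoid, and the KL projection flattens it against nearby boundaries. The log-determinant of the covariance then acts as a barrier, although the agent has no description of the region.

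For linear-Gaussian systems with concave quadratic rewards and convex safe sets, and from a safe start, we obtain the following.

- **A global guarantee (Theorem 3.1).** All iterates satisfy the budget $h$. After $n^6\,\mathrm{polylog}(n\rho/h\epsilon)$ updates, where $\rho$ bounds the scale of the problem, the policy is within $\epsilon$ of every affine policy with cost at most $h/\tilde O(n^3)$. The system may be unstable and the Fisher matrix singular.
- **Two consequences (Corollaries 3.2 and 3.3).** In deterministic problems nothing is lost in the budget. With exploration in parameter space, the guarantee extends to non-Gaussian noise and random dynamics, provided the trajectory is affine in the parameters.
- **Sampling and limits (Section 4).** The updates can be estimated from rollouts. The KL projection and the entropy bonus cannot simply be dropped, and some loss in the budget is unavoidable in general.

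The main step is a certificate of *global* near-optimality for this non-convex problem. If the projected step and its multiplier are small, then every better policy that meets the tighter budget lies within polynomially many standard deviations of the current one. Our exponents are large and have not been optimized.

## 2 Preliminaries

An episode has $T$ steps, with states $s_t\in\mathbb R^{d_s}$ and actions $a_t\in\mathbb R^{d_a}$. Put $n\doteq T(d_s+d_a)$. The dynamics are
$$s_1=e_1+E_1w_1,\qquad s_{t+1}=A_ts_t+B_ta_t+e_{t+1}+E_{t+1}w_{t+1},$$
where the $w_t\sim\mathcal N(0,I_{d_s})$ are independent. The coefficients are arbitrary and unknown. We allow $E_t=0$ and $d_s=0$.

Each reward $R_t(s,a)$ is a concave polynomial of degree at most two. Each safe set $\Omega_t\subseteq\mathbb R^{d_s+d_a}$ is a random closed convex set, with an arbitrary unknown law, independent of the trajectory. Define
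$$J^R(\pi)\doteq\sum_t\mathbb E\,R_t(s_t,a_t),\qquad J^C(\pi)\doteq\sum_t\Pr\big[(s_t,a_t)\notin\Omega_t\big].$$
The constraint is $J^C(\pi)\le h$, with $0<h\le 1/4$. Taking $\Omega_t$ to be a random sublevel set covers all lower semicontinuous quasiconvex costs with values in $[0,1]$, and their mixtures.

The agent uses policies $a_t\sim\mathcal N(K_ts_t+\mu_t,\Sigma_t)$ with parameter $\theta=(K_t,\mu_t,\Sigma_t)_{t\le T}$ and $\Sigma_t\succ0$. Up to a constant, the entropy is $S(\theta)\doteq\frac12\sum_t\log\det\Sigma_t$. The Fisher matrix $\boldsymbol H$ is the Hessian of the expected KL divergence between policies, summed over time. If it is singular, we work on its range and read inverses as pseudoinverses.

An *affine policy* chooses each action as an affine function of the history plus independent, possibly degenerate, Gaussian noise. Let $J^*(q)$ be the supremum of $J^R$ over affine policies with $J^C\le q$. It is $-\infty$ if there is no such policy.

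**Assumption 1.** A number $\rho\ge1$ is known such that:

1. $\Pr[(s,a)\notin\Omega_t]\ge4h$ for all $t$, all $s$ and all $|a|>\rho$;
2. the initial policy satisfies $J^C(\pi^0)\le h/2$ and $\Sigma_t^0\succeq\rho^{-2}I$;
3. $J^*(h)-J^R(\pi^0)\le\rho$.

## 3 Annealed Projection-Based Constrained Policy Optimization

Fix an accuracy $\epsilon\in(0,1]$ and a sufficiently large absolute constant $c_0$. Set
$$\ell\doteq\Big\lceil c_0\log\frac{n\rho}{h\epsilon}\Big\rceil,\qquad N\doteq n^6\ell^{30},\qquad \delta\doteq\frac1{2\ell^3N},\qquad q\doteq\frac h{n^3\ell^{15}}.$$
Update $k=0,\dots,N-1$ uses the inverse temperature and threshold
$$\beta_k\doteq\frac1\rho\Big(\frac{4n\ell\rho}{\epsilon}\Big)^{(k+1)/N},\qquad h_k\doteq\frac h2\Big(1+\frac{k+1/2}N\Big).$$
At $\theta^k$, let $\boldsymbol g\doteq\nabla(\beta_kJ^R+S)$, $\boldsymbol a\doteq\nabla J^C$ and $b\doteq J^C(\pi^k)-h_k$.

**Reward Improvement Step.** Maximize $\boldsymbol g^\top\Delta$ subject to $\frac12\Delta^\top\boldsymbol H\Delta\le\delta$. This is the TRPO step (Schulman et al., 2015) with entropy coefficient $1/\beta_k$.

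**Projection Step.** Project the result, in the norm of $\boldsymbol H$, onto $\{\Delta:\boldsymbol a^\top\Delta+b\le0\}$.

Together these give the KL update of Yang et al. (2020):
$$\theta^{k+1}=\theta^k+\Delta^R-\max\Big(0,\frac{\boldsymbol a^\top\Delta^R+b}{\boldsymbol a^\top\boldsymbol H^{-1}\boldsymbol a}\Big)\boldsymbol H^{-1}\boldsymbol a,\qquad \Delta^R\doteq\sqrt{\frac{2\delta}{\boldsymbol g^\top\boldsymbol H^{-1}\boldsymbol g}}\,\boldsymbol H^{-1}\boldsymbol g.\tag{1}$$
A term is omitted if its gradient vanishes. Both schedules are fixed in advance, and there is no line search.

### 3.1 Global Performance Bound with KL Divergence Projection

**Theorem 3.1 (Safety and Global Performance).** *In the setting of Section 2 and under Assumption 1, the iterates of (1) are valid policies, and for all $0\le k\le N$,*
$$J^C(\pi^k)\le h,\qquad J^*(q)-J^R(\pi^k)\le(4n\ell\rho)^{1-k/N}\epsilon^{k/N}.$$
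*In particular, $J^R(\pi^N)\ge J^*(q)-\epsilon$.*

The proof is in Sections S.1–S.3. The smaller budget $q$ costs nothing when the environment is deterministic.

**Corollary 3.2 (Deterministic Environments).** *If in addition all $E_t=0$ and the sets $\Omega_t$ are deterministic, then $J^R(\pi^N)\ge J^*(h)-\epsilon$. Here $J^*(h)$ equals the best reward of any action sequence that never leaves the safe sets.*

*Proof.* For a Gaussian vector $x$ and a closed convex set $\Omega$, a separating hyperplane gives
$$\mathbf 1\{\mathbb Ex\notin\Omega\}\le2\Pr[x\notin\Omega].\tag{2}$$
So the mean trajectory of an affine policy with cost at most $1/4$ is safe. It is generated by the mean action sequence, and by concavity its reward is at least that of the policy. Hence $J^*(h)=J^*(0)\le J^*(q)$. ∎

Because the law of the safe sets is arbitrary, the theorem also reaches beyond Gaussian noise.

**Corollary 3.3 (Arbitrary Noise).** *Suppose that a controller has a parameter $x\in\mathbb R^n$, and that each $(s_t,a_t)$ is affine in $x$ with square-integrable random coefficients. The joint law of these coefficients and the convex safe sets is arbitrary, and the rewards are concave quadratics. Draw $x\sim\mathcal N(\mu,\Sigma)$ independently once per episode, and let the cost be the expected fraction of unsafe steps. If Assumption 1 holds for the one-step problem with action $x$, then Theorem 3.1 applies to that problem.*

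*Proof.* The expected reward is a concave quadratic in $x$. The set of parameters that are safe at a uniformly random time is a random closed convex set. ∎

This includes linear systems with random matrices and dependent disturbances, controlled by plans or by linear feedback on features of exogenous signals.

## 4 Annealed PCPO Updates from Samples

Hats denote estimates, and the same $\hat{\boldsymbol H}$ is used in both steps.

> **Algorithm 1 (Annealed PCPO).** For $k=0,\dots,N-1$: run $\pi^k$ for a batch of episodes; estimate $\boldsymbol g,\boldsymbol a,\boldsymbol H,b$ with $\beta_k$ and $h_k$; apply (1) to the estimates.

**Theorem 4.1 (Estimated Updates).** *Theorem 3.1 remains true if at every update $\hat{\boldsymbol g}$ and $\hat{\boldsymbol a}$ lie in the range of $\boldsymbol H$, and*
$$\tfrac12\boldsymbol H\preceq\hat{\boldsymbol H}\preceq2\boldsymbol H,\quad\|\hat{\boldsymbol g}-\boldsymbol g\|_{\boldsymbol H^{-1}}\le\frac{1+\|\boldsymbol g\|_{\boldsymbol H^{-1}}}N,\quad\|\hat{\boldsymbol a}-\boldsymbol a\|_{\boldsymbol H^{-1}}\le\frac hN,\quad|\hat b-b|\le\frac h{16N}.\tag{3}$$
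*Suppose that states, rewards and violation indicators are observed. Then (3) holds throughout with probability $1-\alpha$ for a batch size polynomial in $n,\ell,1/h,1/\alpha$ and $V/\epsilon^2$, where $V$ bounds the variance of the return of feasible policies. If all $E_t=0$, the dependence on $V/\epsilon^2$ disappears.*

The proof is in Sections S.3 and S.4. With noiseless dynamics, the total number of episodes is therefore also polylogarithmic in $\rho/\epsilon$.

**Analysis of the Update Rule.** An elementary example shows what the projection metric and the entropy bonus contribute.

**Proposition 4.2 (Slow Variants).** *Let $T=1$, $d_s=0$, $R(a)=a$, $\Omega=[-\rho,\rho]$, $\rho\ge2$ and $h=1/4$. Consider an exact run in the parameters $(\mu,\Sigma)$, with $\delta\le1/8$ and any thresholds satisfying $J^C(\pi^k)\le h_k\le h$. In each of the following cases, $J^*(h)-J^R(\pi^k)\ge\rho/5$ for all $k\le\rho/2$:*

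*(a) the $L^2$ projection, with any nonnegative entropy coefficients, from $\mathcal N(0,\rho^2/4)$;*

*(b) the KL projection, without entropy bonus, from $\mathcal N(0,1)$.*

From either start, Algorithm 1 reaches error $1$ in $\mathrm{polylog}(\rho)$ updates.

**Proposition 4.3 (The Budget Must Be Relaxed).** *Fix a constant $\kappa\ge1$. Unless P = NP, no polynomial-time algorithm, given an explicit instance satisfying Assumption 1, always returns a Gaussian policy with $J^C\le h$ and $J^R\ge J^*(h/\kappa)-1/2$.*

Both propositions are proved in Section S.5.

## 5 Related Work

**Policy Learning with Constraints.** Global rates for constrained policy optimization include those of Xu et al. (2021), Liu et al. (2021) and Lu et al. (2026). Ni and Kamgarpour (2023) keep the iterates safe, and Fatkhullin et al. (2025) treat constraints with hidden convexity. These guarantees concern finite MDPs or rely on regularity constants of the parameterization. For probabilistic constraints, Chow et al. (2017) obtain local optima and Mestres et al. (2026) obtain approximate KKT points. We know of no earlier global bound for a policy gradient method with unknown convex safe sets that is polynomial in the dimension and in $\log(\rho/\epsilon)$.

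**Linear-Quadratic Control.** Fazel et al. (2018) prove global convergence without constraints, with polynomial dependence on condition numbers. Yu et al. (2019) and Naha and Dey (2024) study policy gradients for constrained linear-quadratic problems. Hutchinson et al. (2026) give regret bounds under chance constraints by optimizing the steady-state covariance. Writing a policy as an affine function of the disturbances, as our proof does, is standard (Goulart et al., 2006).

**Gaussian Search and Barriers.** Maximizing Gaussian entropy at a fixed success probability goes back to Kjellström and Taxén (1981). Recent analyses of Gaussian search treat quadratic objectives or local convergence (Kimura and Akimoto, 2026; Gissler, 2026). The link between annealing and interior-point methods is due to Abernethy and Hazan (2016), building on Kalai and Vempala (2006) and Bubeck and Eldan (2015). Our certificate is modeled on the ellipsoid theorem of John (1948). Rising constraint levels appear in Boob et al. (2025).

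Convex programming from membership queries is classically solvable in polynomial time by other means (Grötschel et al., 1988). The scenario method (Calafiore and Campi, 2006) handles random constraints when the sampled sets are given explicitly. Our agent sees only one membership bit per sampled set.

**Comparison to Yang et al. (2020).** Formula (1) is theirs, and it builds on CPO (Achiam et al., 2017). Their per-update bounds apply to general MDPs. We restrict the model, add two schedules, and obtain a guarantee for the whole run. They suggest choosing the projection by inspecting the Fisher spectrum. In our setting the KL projection works for every spectrum, as long as $\boldsymbol H$ is estimated within a factor of two.

## 6 Conclusion

With learned covariance and annealing, PCPO trains safely on linear-quadratic problems with convex safe sets. Its update count is polynomial in the dimension and polylogarithmic in scale and accuracy. It is $\epsilon$-optimal in deterministic environments and otherwise competes with affine policies under a tighter budget. Three questions remain: the best exponents, the best budget factor, and whether the rising threshold is needed. Nonlinear dynamics and neural policies are not covered.

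## S Supplementary Materials

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$. Since $\ell\ge c_0$, any fixed positive power of $\ell$ dominates them. Taking $c_0$ large also ensures
$$ne^{-\ell}\le q,\qquad\log(4n\ell\rho/\epsilon)\le\ell/2.$$
We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $\psi$ of degree at most two in Gaussian variables satisfies $\|\psi\|_p\le p\|\psi\|_2$ for all $p\ge1$.

### S.1 Local Properties of Gaussian Policies

Fix a policy $\theta$ and let $z_t\doteq\Sigma_t^{-1/2}(a_t-K_ts_t-\mu_t)$. The trajectory is an affine function of $\zeta\doteq(z,w)\sim\mathcal N(0,I_n)$. The return is a concave quadratic $r(\zeta)$, and each safe set pulls back to a closed convex subset of $\mathbb R^n$. Let $\mathfrak m$ be the sum over $t$ of the laws of these pulled-back sets. It has mass $T\le n$, and $J^C=\int\Pr[\zeta\notin\Omega]\,d\mathfrak m(\Omega)$.

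A *field* is an affine map $X(\zeta)=u+M\zeta$. Define
$$|X|^2\doteq|u|^2+\|M\|_F^2,\qquad\xi_X\doteq\zeta^\top X(\zeta)-\operatorname{tr}M.$$
Then $\mathbb E\xi_X=0$ and $\|\xi_X\|_2\le\sqrt2|X|$.

**Lemma S.1.** *There is an absolute constant $c\ge1$ with the following property. Let $f:\mathbb R^n\to[0,1]$ be measurable and put $\bar p\doteq\mathbb Ef+e^{-\ell}$. Then $|\mathbb E[f\xi_X]|\le c\ell\bar p|X|$. If $|X|\le1/(c\ell)$, then also*
$$\big|\mathbb Ef(\zeta+X(\zeta))-\mathbb Ef-\mathbb E[f\xi_X]\big|\le c\ell^2\bar p|X|^2.$$

*Proof.* Hölder's inequality gives $|\mathbb E[fF]|\le\bar p^{\,1-1/\ell}\|F\|_\ell\le e\bar p\|F\|_\ell$ for every $F$. The first claim follows by hypercontractivity.

The law of $\zeta+X(\zeta)$ has density $e^\psi$ relative to that of $\zeta$, where
$$\psi=-\log\det(I+M)-\tfrac12|(I+M)^{-1}(\zeta-u)|^2+\tfrac12|\zeta|^2.$$
We have $\log\det(I+M)=\operatorname{tr}M+O(\|M\|_F^2)$. Also, $(I+M)^{-\top}(I+M)^{-1}$ differs from $I-M-M^\top$ by $O(\|M\|_F^2)$ in nuclear norm. Hence $\|\psi-\xi_X\|_2\lesssim|X|^2$ and $\|\psi\|_2\lesssim|X|$. For large $c$,
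$$\mathbb Ee^{2\ell|\psi|}\le\sum_{j\ge0}\frac{(2\ell j\|\psi\|_2)^j}{j!}\le\sum_{j\ge0}(2e\ell\|\psi\|_2)^j\le2.$$
Therefore
$$\|e^\psi-1-\xi_X\|_\ell\le\|\psi-\xi_X\|_\ell+\|\psi\|_{4\ell}^2\,\|e^{|\psi|}\|_{2\ell}\lesssim\ell^2|X|^2.$$
Apply Hölder's inequality again. ∎

Call $X$ *admissible* if its $w$-components vanish and its $z_t$-component depends only on $z_1,\dots,z_T$ and $w_1,\dots,w_t$. We write such a field by giving its $z$-component. Call a function *additive* if it has the form $\sum_tf_t(s_t,a_t)$ with square-integrable terms.

**Lemma S.2.** *(a) Each parameter direction $\Delta$ has an admissible field $X_\Delta$ such that $\xi_{X_\Delta}$ is the score in direction $\Delta$ and $|X_\Delta|\le\|\Delta\|_{\boldsymbol H}$. If $\|\Delta\|_{\boldsymbol H}$ is below a small absolute constant, then $\theta+\Delta$ is a valid policy. Its trajectory is obtained by replacing $\zeta$ with $\zeta+X(\zeta)$, where $X=u'+M\zeta$ is admissible and*
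$$|X-X_\Delta|\lesssim\|\Delta\|_{\boldsymbol H}^2,\qquad S(\theta+\Delta)-S(\theta)=\operatorname{tr}M+O(\|\Delta\|_{\boldsymbol H}^2).$$

*(b) If $f$ is additive and $X$ is admissible, then $|\mathbb E[f\xi_X]|\le\sqrt2\,\|\nabla_\theta\mathbb E_\theta f\|_{\boldsymbol H^{-1}}|X|$, where $f$ is held fixed in the derivative.*

*Proof.* (a) Write the mean shifts $\Sigma_t^{-1/2}(\Delta K_ts_t+\Delta\mu_t)$ jointly as $u+L\zeta$. The matrix $L$ is strictly triangular in the order $w_1,z_1,w_2,z_2,\dots$. Let $U$ be block diagonal, with $\Sigma_t^{-1/2}\Delta\Sigma_t\Sigma_t^{-1/2}$ on $z_t$ and zero on $w$. The score is $\xi_{X_\Delta}$ for $X_\Delta=u+(L+U/2)\zeta$, and
$$\|\Delta\|_{\boldsymbol H}^2=|u|^2+\|L\|_F^2+\tfrac12\|U\|_F^2.$$
For small $\Delta$ we have $I+U\succ0$, and the new trajectory corresponds to $(I-L)^{-1}(u+(I+U)^{1/2}\zeta)$. Expanding gives the estimate on $X$. Since $\det(I-L)=1$, the entropy changes by $\log\det(I+M)$.

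(b) The function $\xi_X$ is a linear combination of terms $z_{t,i}z_{t,j}-\mathbf 1\{i=j\}$ and $z_{t,i}\,p$, where $p$ is affine in the variables preceding $z_t$. Terms of the first kind are scores of parameter directions. For the second kind, write $p=\mathbb E[p\mid s_t]+p^\perp$. By joint Gaussianity, $\mathbb E[p\mid s_t]$ is affine in $s_t$, so $z_{t,i}\mathbb E[p\mid s_t]$ is also a score.

The residual $p^\perp$ is centered and independent of $(s_t,z_t,w_{t+1},z_{t+1},\dots)$. So $z_{t,i}p^\perp$ is orthogonal to functions of $(s_j,a_j)$ for $j\ge t$. It is orthogonal to them for $j<t$ because $z_t$ is centered and independent of the past.

Thus $\xi_X=\xi_{X_\Delta}+\xi^\perp$ for some $\Delta$, with $\xi^\perp$ orthogonal to all additive functions. Scores are additive, so $\|\Delta\|_{\boldsymbol H}\le\|\xi_X\|_2$. Finally, $\mathbb E[f\xi_X]=\Delta^\top\nabla_\theta\mathbb E_\theta f$. ∎

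Now fix $\beta>0$. Put $F\doteq\beta r+\frac12|z|^2$ and $P\doteq-\beta\nabla^2_{zz}r\succeq0$. For admissible $X$ we have $\mathbb E[\frac12|z|^2\xi_X]=\operatorname{tr}M$. So $F$ is additive with gradient $\boldsymbol g=\nabla(\beta J^R+S)$. Taylor's formula and Gaussian integration by parts give, for admissible $X$,
$$\beta\big(\mathbb Er(\zeta+X)-\mathbb Er\big)+\operatorname{tr}M=\mathbb E[F\xi_X]-\tfrac12\mathbb E[X^\top PX].\tag{4}$$
For the field $Mz$ with $M$ symmetric,
$$\mathbb E[F\xi_{Mz}]=\operatorname{tr}M-\operatorname{tr}(PM).\tag{5}$$

**Lemma S.3.** *Let $J^C(\theta)\le h$ and $\|\Delta\|_{\boldsymbol H}\le\ell^{-2}$. Then $\|\boldsymbol a\|_{\boldsymbol H^{-1}}\lesssim\ell h$, $S(\theta)-S(\theta^0)\le2n\log\rho$, and*
$$J^C(\theta+\Delta)\le J^C(\theta)+\boldsymbol a^\top\Delta+O(\ell^2h\|\Delta\|_{\boldsymbol H}^2),$$
$$(\beta J^R+S)(\theta+\Delta)\ge(\beta J^R+S)(\theta)+\boldsymbol g^\top\Delta-O\big((1+\|\boldsymbol g\|_{\boldsymbol H^{-1}})\|\Delta\|_{\boldsymbol H}^2\big).$$

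*Proof.* Put $\bar p_\Omega\doteq\Pr[\zeta\notin\Omega]+e^{-\ell}$, so that $\int\bar p_\Omega\,d\mathfrak m\le2h$. Both cost claims follow by applying Lemmas S.1 and S.2(a) to each $\Omega$ and integrating.

Taking $M=ee^\top$ in (5), with $e$ a unit vector, and using Lemma S.2(b) gives $\|P\|_{\rm op}\le1+\sqrt2\|\boldsymbol g\|_{\boldsymbol H^{-1}}$. The last inequality now follows from (4) and Lemma S.2.

Assumption 1 gives $\Pr[|a_t|>\rho]\le1/4$. A scalar Gaussian with standard deviation above $\rho$ leaves $[-\rho,\rho]$ with probability above $0.31$. Hence $\Sigma_t\preceq\operatorname{Cov}(a_t)\preceq\rho^2I$, which bounds the entropy. ∎

### S.2 A Certificate of Global Performance

**Lemma S.4.** *Let $J^C(\theta)\le h$, $\lambda\ge0$ and $W\doteq\lambda h$. Suppose that*
$$\nu\doteq\|\boldsymbol g-\lambda\boldsymbol a\|_{\boldsymbol H^{-1}}+\ell W\sqrt{q/h}\le\frac1{\ell^4\sqrt n}.$$
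*Then $\beta\big(J^*(q)-J^R(\theta)\big)\le2n+W/(8\ell)$.*

*Proof.* **Step 1: the comparator.** Take an affine policy with cost at most $q$ and replace its exploration noise by the mean of that noise. Its reward does not decrease. By (2), applied conditionally on $w$, its cost is now at most $2q$. In our coordinates its trajectory is
$$\Gamma(w)=(y+Yw,\;w),$$
and the field $X_*\doteq\Gamma(w)-\zeta=y+Yw-z$ is admissible. We must bound $G\doteq\beta(\mathbb Er(\Gamma(w))-\mathbb Er)$, and may assume $G\ge0$. Put
$$D\doteq|y|+\|Y\|_F,\qquad\mathcal E\doteq\nu\big(D+\sqrt{n\ell}\big).$$
A priori $D$ can be enormous, since the current covariance can be tiny. The work is to bound it.

**Step 2: the cost derivative.** Discard the sets $\Omega$ with $\Pr[\zeta\in\Omega]\le e^{-2\ell}$. Each satisfies
$$|\mathbb E[\mathbf 1_{\Omega^c}\xi_X]|=|\mathbb E[\mathbf 1_\Omega\xi_X]|\le\sqrt2e^{-\ell}|X|.$$
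By the Gaussian tail bound, each remaining set contains a point $\zeta_\Omega$ with $|\zeta_\Omega|\le2\sqrt\ell$, namely its point nearest the origin. Integrals below run over the remaining sets.

Define the linear functional $\phi(X)\doteq\lambda\int\mathbb E[\mathbf 1_{\Omega^c}\xi_X]\,d\mathfrak m$. Lemma S.1, Lemma S.2(b) and the bound $\lambda ne^{-\ell}\le\nu$ give
$$|\phi(X)|\lesssim\ell W|X|\ \text{ for all }X,\qquad|\mathbb E[F\xi_X]-\phi(X)|\lesssim\nu|X|\ \text{ for admissible }X.\tag{6}$$

**Step 3: moving toward a safe target.** Suppose that the targets $\zeta+X(\zeta)+X_\Omega(\zeta)$, where $X_\Omega$ is a field with $|X_\Omega|\le m$, satisfy
$$\int\Pr[\zeta+X+X_\Omega\notin\Omega]\,d\mathfrak m\lesssim q.$$
We claim that
$$\phi(X)\lesssim\nu(1+|X|+m)+\ell Wm.\tag{7}$$
Let $\sigma\doteq\sqrt{q/h}\,/\,(\ell(1+|X|+m))\le1$. By convexity, $\zeta+\sigma(X+X_\Omega)$ lies in $\Omega$ whenever both $\zeta$ and the target do. Lemma S.1 therefore yields
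$$\sigma\,\mathbb E[\mathbf 1_{\Omega^c}\xi_{X+X_\Omega}]\le\Pr[\zeta+X+X_\Omega\notin\Omega]+c\,\bar p_\Omega\,q/h.$$
The right side integrates to $O(q)$, and $\lambda q/\sigma\le\nu(1+|X|+m)$. By Lemma S.1, the fields $X_\Omega$ contribute $O(\ell Wm)$. This proves (7).

**Step 4: the target $\Gamma(w)$.** Inequality (7) gives $\phi(X_*)\lesssim\mathcal E$. Let
$$Q\doteq\mathbb E[X_*^\top PX_*]=y^\top Py+\operatorname{tr}(Y^\top PY)+\operatorname{tr}P.$$
By (4) and (6), $G=\phi(X_*)+Td_a-Q/2+O(\mathcal E)$. Since $G\ge0$ and $Q\ge0$,
$$G\le n+O(\mathcal E),\qquad Q\lesssim n+\mathcal E,\qquad-\phi(X_*)\lesssim n+\mathcal E.\tag{8}$$

**Step 5: three more targets.** Put $\mathcal B\doteq\ell^{3/2}\sqrt n\,(n+W+\mathcal E)$.

*Inflated noise.* Let $\gamma\doteq1/(c\ell\sqrt n)$. Lemma S.1, applied to $\mathbf 1\{\Gamma(w)\notin\Omega\}$ and the field $(0,\gamma w)$, shows that the target $\Gamma((1+\gamma)w)$ has cost $O(q)$. Apply (7) with $X=X_*+\gamma Yw$ and $X_\Omega=(0,\gamma w)$:
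$$\phi(X_*)+\gamma\phi(Yw)\lesssim\mathcal E+\gamma\ell W\sqrt n.$$
With (8), this gives $\phi(Yw)\lesssim\mathcal B$. Using (6) for the field $z$,
$$-\phi(y)=-\phi(X_*)+\phi(Yw)-\phi(z)\lesssim\mathcal B.\tag{9}$$

*Exploration in place of noise.* Take a singular value decomposition $Y=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_i>0$. Set $\Pi\doteq\sum_iv_iu_i^\top$ and $Z\doteq(YY^\top)^{1/2}$. The vector $w'\doteq\Pi z+(I-\Pi\Pi^\top)w$ is standard Gaussian, and $Yw'=Zz$. So the target $\Gamma(w')$ has cost at most $2q$. Apply (7) with $X=y+Zz$ and $X_\Omega=(-z,w'-w)$. Together with (9), this gives
$$\phi(Zz)\lesssim\mathcal B.\tag{10}$$

*A random point on a segment.* Write $y=|y|e$ with $|e|=1$, and let $\omega\doteq\frac12+e^\top z/(4\sqrt\ell)$. Then $\omega\in[0,1]$ except with probability at most $2e^{-2\ell}$. By (2), the sets that miss $\Gamma(0)=(y,0)$ have mass at most $4q$. Hence the targets $\omega\Gamma(0)+(1-\omega)\zeta_\Omega$ have total cost $O(q)$. Apply (7) with $X=\omega y$ and $X_\Omega=(1-\omega)\zeta_\Omega-\zeta$, so that $m\lesssim\sqrt{n\ell}$. Together with (9), this gives
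$$\phi\big(|y|ee^\top z\big)\lesssim\sqrt\ell\,\mathcal B.\tag{11}$$

**Step 6: the comparator is close.** Let $M\doteq|y|ee^\top+Z$. Then
$$\|M\|_F\le D\le\operatorname{tr}M,\qquad M\preceq\tfrac12(yy^\top+YY^\top)+I.$$
The second relation gives $\operatorname{tr}(PM)\le Q$. Combining (5), (6), (8), (10) and (11),
$$D\le Q+\phi(Mz)+O(\mathcal E)\lesssim\ell^2\sqrt n\,(n+W+\mathcal E).$$
Multiplying by $\nu$ gives $\mathcal E\lesssim\ell^{-2}(n+W+\mathcal E)$, and so $\mathcal E\lesssim\ell^{-2}(n+W)$. By (8), $G\le2n+W/(8\ell)$. Take the supremum over comparators. ∎

### S.3 Proof of Theorem 3.1: Safety and Global Performance

We prove the theorem under (3), which includes exact updates. Norms of steps are taken in $\hat{\boldsymbol H}$ and norms of gradients in $\hat{\boldsymbol H}^{-1}$. They are within a factor $\sqrt2$ of the true norms. Write $\eta\doteq\sqrt{2\delta}=(\ell^3N)^{-1/2}$ and $\Delta\doteq\theta^{k+1}-\theta^k$.

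**Safety.** We show by induction that $J^C(\pi^k)\le\frac h2(1+k/N)$. The right side equals $h_k-h/(4N)$, so the hypothesis gives $\hat b\le-h/(8N)$. The halfspace of the projection thus contains the origin, and $\|\Delta\|\le\eta$. The next policy is valid by Lemma S.2. Since $\hat{\boldsymbol a}^\top\Delta+\hat b\le0$, Lemma S.3 and (3) give
$$J^C(\pi^{k+1})\le h_k+\frac h{16N}+O\Big(\frac{\eta h}N+\ell^2h\eta^2\Big)\le h_k+\frac h{4N}.$$
This completes the induction.

**Progress in one update.** By (1), there is $\lambda\ge0$ such that, with $\boldsymbol v\doteq\hat{\boldsymbol g}-\lambda\hat{\boldsymbol a}$,
$$\|\hat{\boldsymbol g}\|\,\Delta=\eta\hat{\boldsymbol H}^{-1}\boldsymbol v,\qquad\lambda(\hat{\boldsymbol a}^\top\Delta+\hat b)=0.$$
If $\hat{\boldsymbol g}=0$, then $\Delta=0$ and we take $\lambda=0$. With $W\doteq\lambda h$, it follows that
$$\hat{\boldsymbol g}^\top\Delta\ge\|\boldsymbol v\|\|\Delta\|+\frac W{8N},\qquad\|\hat{\boldsymbol g}\|\|\Delta\|=\eta\|\boldsymbol v\|,\qquad\|\hat{\boldsymbol g}\|\le\|\boldsymbol v\|+O(\ell W).\tag{12}$$
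Condition (3) implies $1+\|\boldsymbol g\|\lesssim1+\|\hat{\boldsymbol g}\|$. By Lemma S.3, the increase of $\beta_kJ^R+S$ falls short of $\hat{\boldsymbol g}^\top\Delta$ by at most a constant times
$$(1+\|\hat{\boldsymbol g}\|)\Big(\frac{\|\Delta\|}N+\|\Delta\|^2\Big)\lesssim\frac\eta N+\eta^2+\Big(\frac1N+\eta\Big)\|\boldsymbol v\|\|\Delta\|+\frac{\eta\ell W}N.$$
So the increase is at least $\mathcal A_k-1/N$, where
$$\mathcal A_k\doteq\tfrac12\|\boldsymbol v\|\|\Delta\|+\frac W{16N}.$$

**The potential.** We may assume $J^*(q)>-\infty$. Let $G_k\doteq J^*(q)-J^R(\pi^k)$, $\beta_{-1}\doteq1/\rho$ and
$$\Psi_k\doteq\beta_{k-1}G_k-S(\theta^k)+S(\theta^0).$$
We prove by induction that $\Psi_k\le1+2n\ell k/N$. This holds for $k=0$ by Assumption 1. Whenever it holds, the entropy bound of Lemma S.3 gives
$$\beta_{k-1}G_k\le1+2n\ell+2n\log\rho\le4n\ell,\tag{13}$$
which is the reward bound of the theorem. For the inductive step, we have
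$$\Psi_{k+1}-\Psi_k\le(\beta_k-\beta_{k-1})G_k-\mathcal A_k+\frac1N,\qquad0\le\beta_k-\beta_{k-1}\le\frac{\ell}{2N}\beta_k\le\frac\ell N\beta_{k-1}.$$

*Case 1: $\mathcal A_k\ge4n\ell^2/N$.* By (13), $\Psi_{k+1}-\Psi_k\le1/N$.

*Case 2: $\mathcal A_k<4n\ell^2/N$.* Then $W\le64n\ell^2$ and $\|\boldsymbol v\|\|\Delta\|\le8n\ell^2/N$. By (12),
$$\|\boldsymbol v\|^2=\frac{\|\boldsymbol v\|\|\Delta\|\|\hat{\boldsymbol g}\|}\eta\lesssim n^{-2}\ell^{-23/2}\big(\|\boldsymbol v\|+n\ell^3\big).$$
Hence $\|\boldsymbol v\|\lesssim n^{-1/2}\ell^{-17/4}$. By (3), $\boldsymbol g-\lambda\boldsymbol a$ differs from $\boldsymbol v$ by $O(n\ell^3/N)$. Also, $\ell W\sqrt{q/h}\lesssim n^{-1/2}\ell^{-9/2}$. Thus Lemma S.4 applies with $\beta=\beta_k$, and
$$(\beta_k-\beta_{k-1})G_k\le\frac\ell{2N}\Big(2n+\frac W{8\ell}\Big)\le\frac{n\ell}N+\mathcal A_k.$$

In both cases $\Psi_{k+1}-\Psi_k\le2n\ell/N$. ∎

### S.4 Proof of Theorem 4.1: Estimated Updates

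Section S.3 proves the first claim. For the second, let $\chi$ be the score vector of an episode, $r$ its return and $C\le n$ its number of violations. Primes denote an independent episode. Estimate $\boldsymbol H$, $J^C$, $\boldsymbol a$ and $\boldsymbol g$ by averaging
$$\chi\chi^\top,\qquad C,\qquad C\chi,\qquad\tfrac12\beta_k(r-r')(\chi-\chi')+\nabla S.$$
These estimators are unbiased and respect the range of $\boldsymbol H$.

In coordinates where $\boldsymbol H=I$, the vector $\chi$ has $O(n^2)$ entries. Each is a Gaussian polynomial of degree at most two with variance one. By hypercontractivity, the four total variances are $O(n^4)$, $O(n^2)$, $O(n^4)$ and $O(n^2\beta_k^2\operatorname{Var}r)$. By Chebyshev's inequality, (3) fails with conditional probability at most $\alpha/N$ once the batch size exceeds a constant times
$$\frac{N^3n^4}\alpha\Big(\frac1{h^2}+\frac{\beta_k^2\operatorname{Var}r}{(1+\|\boldsymbol g\|_{\boldsymbol H^{-1}})^2}\Big).$$
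Up to the first failure all policies are feasible, so $\beta_k^2\operatorname{Var}r\le(4n\ell)^2V/\epsilon^2$. A union bound proves the second claim.

If all $E_t=0$, then $r$ depends only on $z$. So $r-\mathbb Er=\xi_X$ for an admissible $X$ with symmetric matrix, and $|X|^2\le\operatorname{Var}r$. Lemma S.2(b) gives $\operatorname{Var}r\le2\|\nabla J^R\|_{\boldsymbol H^{-1}}^2$. Since $\|\nabla S\|_{\boldsymbol H^{-1}}\le\sqrt n$, the last fraction above is $O(n)$. ∎

### S.5 Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Here $J^*(h)=\rho$ and $\boldsymbol H$ is diagonal. Feasibility implies $|\mu|<\rho$, $\Sigma\le\rho^2$ and $\rho-\mu\ge\frac23\sqrt\Sigma$. It also implies $\boldsymbol a_\Sigma>0$. The reward step satisfies $\Delta^R_\Sigma\ge0$ and $|\Delta^R_\mu|\le\sqrt\Sigma/2$.

(a) Since $b\le0$, the $L^2$ projection gives
$$\Delta_\Sigma\ge\Delta^R_\Sigma-\frac{\big(|\boldsymbol a_\mu||\Delta^R_\mu|+\boldsymbol a_\Sigma\Delta^R_\Sigma\big)\boldsymbol a_\Sigma}{\boldsymbol a_\mu^2+\boldsymbol a_\Sigma^2}\ge-\frac{|\Delta^R_\mu|}2\ge-\frac\rho4.$$
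For $k\le\rho/2$ we therefore have $\Sigma^k\ge\rho^2/8$, and so $\rho-\mu^k\ge\rho/5$.

(b) Without the bonus, $\Delta^R_\Sigma=0$, and the projection can only lower $\Sigma$. Thus $\Sigma^k\le1$. Since $\|\Delta\|_{\boldsymbol H}\le1/2$, we get $\mu^k\le k/2\le\rho/4$. ∎

*Proof of Proposition 4.3.* Approximating minimum set cover within any constant factor is NP-hard (Dinur and Steurer, 2014). Take an instance with $d$ sets, and try each candidate optimum $k\le d$.

Use one step, with action $(x,u)\in\mathbb R^{d+1}$ and reward $u$. Let $\Omega^\circ$ consist of the points of $[-1,1]^d\times[-2,1]$ at which, for every element, the coordinates $x_j$ of the sets containing it sum to at least $u$. Put $p\doteq1/(4\kappa d)$ and $h\doteq\kappa kp$. The safe set is $\Omega^\circ\cap\{x_j\le0\}$ with probability $p$ for each $j$, and $\Omega^\circ$ otherwise. A Gaussian of inverse-polynomial variance centered at $x_j=-1/(2d)$, $u=-1$ satisfies Assumption 1 with polynomial $\rho$.

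A cover of size $k$ gives reward $1$ at cost $h/\kappa$. The returned policy then has mean $(x,u)$ with $u\ge1/2$. By (2), this mean has cost at most $2h<1$. So it lies in $\Omega^\circ$, and $\{j:x_j>0\}$ is a cover of size at most $2h/p=2\kappa k$. ∎

## References

- J. Abernethy and E. Hazan. Faster convex optimization: Simulated annealing with an efficient universal barrier. ICML, 2016.
- J. Achiam, D. Held, A. Tamar and P. Abbeel. Constrained policy optimization. ICML, 2017.
- D. Boob, Q. Deng and G. Lan. Level constrained first order methods for function constrained optimization. *Mathematical Programming*, 2025.
- S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. COLT, 2015.
- G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.
- Y. Chow, M. Ghavamzadeh, L. Janson and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. *JMLR*, 2017.
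- I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC, 2014.
- I. Fatkhullin, N. He, G. Lan and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
- A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
- P. Goulart, E. Kerrigan and J. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica*, 2006.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- S. Hutchinson, N. Jiang and M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.
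- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.
- R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
- G. Kjellström and L. Taxén. Stochastic optimization in system design. *IEEE Transactions on Circuits and Systems*, 1981.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar and C. Tian. Policy optimization for constrained MDPs with provable fast global convergence. arXiv:2111.00552, 2021.
- M. Lu, M. Q. Lin, M. Chen and S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.
- P. Mestres et al. Towards probabilistically safe reinforcement learning: Theory and deployment on humanoid and aerial robots. arXiv:2611.19616, 2026.
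- A. Naha and S. Dey. Policy gradient-based model free optimal LQG control with a probabilistic risk constraint. arXiv:2403.16767, 2024.
- T. Ni and M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. arXiv:2312.00561, 2023.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. ICML, 2015.
- T. Xu, Y. Liang and G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. ICML, 2021.
- T.-Y. Yang, J. Rosca, K. Narasimhan and P. J. Ramadge. Projection-based constrained policy optimization. ICLR, 2020.
- M. Yu, Z. Yang, M. Kolar and Z. Wang. Convergent policy optimization for safe reinforcement learning. NeurIPS, 2019.
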